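# Auction-Based Policy Learning for Multi-Agent Online Coordination with Unknown and Time-Varying Submodularity Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-agent online coordination (MA-OC) with weakly submodular objectives. Existing guarantees use one approximation ratio for the whole horizon, so the worst round determines what is promised in every round. We give a parameter-free algorithm, MA-APL, that removes this restriction. If the objective of round $t$ is $\alpha_t$-weakly DR-submodular and each agent has at most $K$ actions, MA-APL competes with
$$\sum_t\Big(1-(1-1/K)^{K\alpha_t}\Big)\mathrm{OPT}_t$$
at dynamic regret $O(\sqrt{(1+P_T)T})$, where $P_T$ is the path length of the maximizers. The ratios $\alpha_t$ are never revealed and may change arbitrarily. Each coefficient strictly exceeds $1-e^{-\alpha_t}$, and we prove that it is optimal for $2/K\le\alpha_t<1$. We also obtain round-by-round guarantees for $(\gamma_t,\beta_t)$-weakly submodular objectives. A second parameter-free algorithm, MA-BPL, handles fixed or slowly changing ratios with one exchange and one query per action in each round. Both algorithms replace the surrogate function of earlier work by a first-price auction among the actions.

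## 1 Introduction

Teams of sensors or robots often have to choose actions before they know the utility of those actions, while communicating only with their neighbors. When the utility is submodular, this problem admits constant approximation ratios with small dynamic regret [2, 3]. Estimation objectives such as A-optimality are only approximately submodular [4].

Zhang et al. [1] extended the theory to such objectives. Their algorithm MA-SPL attains the ratio $1-e^{-\alpha}$ for $\alpha$-weakly DR-submodular functions. For $(\gamma,\beta)$-weakly submodular functions it attains $\gamma^2(1-e^{-\phi})/\phi$, where $\phi=\beta(1-\gamma)+\gamma^2$. Fu et al. [5] later improved the second ratio for a centralized learner.

These results are stated for parameters shared by all rounds. In target tracking, however, the parameters depend on the current positions of agents and targets, and one degenerate configuration can make the stated guarantee vacuous. MA-SPL could be retuned in every round if the current parameters were known, but they are defined by exponentially many inequalities. This leads to the first question.

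> **Q1:** *Can the agents obtain the best ratio for each round's objective when these ratios are unknown and change arbitrarily?*

Even for constant parameters, not knowing them has been expensive. The parameter-free algorithm MA-MPL of [1] uses $O(T^{3/2})$ exchanges and $O(\kappa T^{5/2})$ queries, where $\kappa$ is the total number of actions. Reducing its communication is left open there.

> **Q2:** *Can a parameter-free algorithm use as few exchanges and queries as MA-SPL?*

We approach both questions with one device. Each action bids a number $\theta\in(0,1]$. Actions enter in increasing order of their bids, and each keeps the fraction $\theta$ of its marginal contribution. These rules contain no submodularity parameter. The parameter appears only in the analysis, through a bid that the optimal actions could have made.

Our contributions are as follows.

- We show that the payoffs of this auction yield one linear score that is valid for all parameter values at once (Theorem 3). No fixed surrogate of the type used in [1] has this property (Proposition 1).
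- We use this score in MA-APL, which attains round-by-round ratios with no dependence on their variation (Theorem 4). Even for constant parameters, both weakly submodular ratios of [1] are strictly improved. The weakly DR-submodular ratio is optimal for $2/K\le\alpha<1$ (Theorem 5).
- We give the single-exchange algorithm MA-BPL (Theorem 6). We also give a variant of MA-APL that attains the ratio of [5] round by round (Theorem 7).

**Related Work.** Appendix A reviews the literature and identifies the ideas we borrow. Table 1 compares the multi-agent guarantees.

**Table 1.** Guarantees for weakly DR-submodular objectives. Here $\rho(\alpha)=1-(1-1/K)^{K\alpha}$, $W_T$ is the variation of the parameters, and $\epsilon>0$ is fixed. Factors depending on the numbers of agents and actions, the network and $\epsilon$ are suppressed.

| Method | Para-free | Ratio in round $t$ | #Com. | #Queries | Dynamic regret |
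|---|---|---|---|---|---|
| MA-SPL [1] | no | $1-e^{-\min_s\alpha_s}$ | $T$ | $T$ | $\sqrt{(1+P_T)T}$ |
| MA-MPL [1] | yes | $1-e^{-\min_s\alpha_s}$ | $T^{3/2}$ | $T^{5/2}$ | $\sqrt{(1+P_T)T}$ |
| **MA-APL** | yes | $\rho(\alpha_t)-\epsilon$ | $T$ | $T$ | $\sqrt{(1+P_T)T}$ |
| **MA-BPL** | yes | $(1-\epsilon)\rho(\alpha_t)$ | $T$ | $T$ | $\sqrt{(1+P_T+W_T)T}$ |

## 2 Problem Setup

We use the model of [1]. There are $n$ agents on a connected graph $G$ of diameter $d(G)\ge1$. Agent $i$ has an action set $\mathcal V_i$ of size $\kappa_i\le K$, where $K\ge2$. These sets are disjoint. We write $\mathcal V=\bigcup_i\mathcal V_i$ and $\kappa=|\mathcal V|$. A set is *feasible* if it contains at most one action of each agent.

The objectives $f_1,\dots,f_T:2^{\mathcal V}\to\mathbb R_+$ are fixed in advance. They are monotone and satisfy $f_t(\emptyset)=0$. In round $t$ the agents play a feasible set $S_t$. Agent $i$ may then query
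$$f_t(v\mid S)=f_t(S\cup\{v\})-f_t(S),\qquad v\in\mathcal V_i,\quad S\subseteq\mathcal V .$$
An *exchange* is one step of communication between neighbors, so every agent can broadcast a message in $d(G)$ exchanges. The agents know $n$, $K$, $T$, $d(G)$ and an upper bound $M$ on the marginals. As in [1], *parameter-free* means that no submodularity parameter is an input.

**Round-wise dynamic regret.** Let $\mathcal A_t^*$ maximize $f_t$ over the feasible sets. Put $\mathrm{OPT}_t=f_t(\mathcal A_t^*)$ and $P_T=\sum_{t\ge2}|\mathcal A_t^*\triangle\mathcal A_{t-1}^*|$. For a sequence of coefficients $(\rho_t)$, define
$$R_{(\rho_t)}(T)=\sum_{t=1}^T\rho_t\,\mathrm{OPT}_t-\sum_{t=1}^Tf_t(S_t).$$
A constant sequence gives the dynamic $\rho$-regret of [1].

## 3 Preliminaries

**Notations.** Let $\Delta_k=\{x\in\mathbb R_+^k:\|x\|_1\le1\}$ and $\mathcal X=\prod_i\Delta_{\kappa_i}$. We write $\mathbf 1_S$ for the indicator vector of $S$, and $S_{-i}=S\setminus\mathcal V_i$. In the theorems, $O(\cdot)$ hides only absolute constants.

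**Weak DR-submodularity.** For $\alpha\in(0,1]$, a function $f$ is $\alpha$-weakly DR-submodular if $f(v\mid A)\ge\alpha f(v\mid B)$ whenever $A\subseteq B$ and $v\notin B$.

**Weak submodularity** [6, 7]. For $0<\gamma\le1\le\beta$, a function $f$ is $(\gamma,\beta)$-weakly submodular if all $A\subseteq B$ satisfy
$$\sum_{v\in B\setminus A}f(v\mid A)\ge\gamma\big(f(B)-f(A)\big),\qquad \sum_{v\in B\setminus A}f(v\mid B\setminus\{v\})\le\beta\big(f(B)-f(A)\big).$$

**Online learners.** We use two deterministic learners. Their bounds hold for every input sequence, and hence for every realization of a random one.

**Lemma 1** (Ader [17]). *There is an online algorithm on $\Delta_k$, given only $T$ and $\Gamma$, with the following property. For all reward vectors with $\|g_t\|_2\le\Gamma$ and all $w_1,\dots,w_T\in\Delta_k$, its decisions $x_t$ satisfy*
$$\sum_t\langle g_t,w_t-x_t\rangle=O\Bigg(\Gamma\sqrt{T\Big(1+\sum_{t\ge2}\|w_t-w_{t-1}\|_2\Big)}\Bigg).$$

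**Lemma 2** (Proof in Appendix D). *For $m\ge2$, there is an online algorithm that chooses distributions $p^l$ on $[m]$, is not given $B$, and satisfies, for all $g^1,\dots,g^L\in[0,B]^m$,*
$$\max_k\sum_lg^l_k\le\Big(1+\frac1m\Big)\sum_l\langle p^l,g^l\rangle+8Bm\ln m .$$

## 4 Auction-based Continuous-Relaxation Framework

### 4.1 Exponential Policy Extension

For $y\in\mathcal X$, write $R\sim y$ when each agent $i$ independently contributes $v\in\mathcal V_i$ to $R$ with probability $y_v$, and contributes nothing with the remaining probability. The policy-based extension of [1] is $F(y)=\mathbb E_{R\sim y}f(R)$. We compose it with a change of variables that comes from measured continuous greedy [9].

**Definition 1.** Let $\lambda=-K\ln(1-1/K)$, so that $1+\frac1{2K}\le\lambda<2$. For $x\in\mathcal X$, put
$$\pi_v(x)=1-e^{-\lambda x_v},\qquad H(x)=F(\pi(x)).$$

By concavity, $\sum_{v\in\mathcal V_i}\pi_v(x)\le K(1-e^{-\lambda/K})=1$. Thus $\pi(x)\in\mathcal X$, and sampling from $\pi(x)$ gives a feasible set of expected value $H(x)$.

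### 4.2 Properties of the Extension

**Definition 2.** A function $H:\mathcal X\to\mathbb R_+$ is *regular* if it is continuously differentiable and nondecreasing, and $H(0)=0$. For a feasible set $O$, a pair $(a,b)$ with $a\ge0$ and $b>0$ is a *growth pair* of $(H,O)$ if
$$\sum_{v\in O}\partial_vH(x)\ge a-bH(x)\qquad\text{for all }x\in\mathcal X .$$
Its *value* is $\Phi(a,b)=\frac ab(1-e^{-b})$.

**Theorem 1** (Proof in Appendix C). *The extension of Definition 1 is regular. It has the following properties for every feasible $O$.*

**1)** *For $v\in\mathcal V_i$, $\ \partial_vH(x)=\lambda e^{-\lambda x_v}\,\mathbb E_{R\sim\pi(x)}f(v\mid R_{-i})$.*

**2)** *If $f$ is $\alpha$-weakly DR-submodular, then $(\lambda\alpha f(O),\lambda\alpha)$ is a growth pair.*

**3)** *If $f$ is $(\gamma,\beta)$-weakly submodular and $\phi=\beta(1-\gamma)+\gamma^2$, then $(\lambda\gamma^2f(O),\lambda\phi)$ is a growth pair.*

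## 5 Multi-Agent Policy Learning

### 5.1 Surrogate Functions and Auctions

MA-SPL follows the surrogate gradient $\int_0^1w(\theta)\nabla F(\theta x)\,d\theta$, with a weight $w$ chosen from the parameters. We first show that no single weight can serve all rounds.

**Proposition 1** (Proof in Appendix F). *There are a monotone submodular $f'$, a monotone $\alpha$-weakly DR-submodular $f''$, a common maximizer $O$, and a feasible set $A$ with the following properties. For every positive weight $w$, the point $\mathbf 1_A$ is stationary for the surrogate of $f'+f''$. However,*
$$f'(A)+f''(A)<0.633,\qquad (1-e^{-1})f'(O)+(1-e^{-\alpha})f''(O)>0.76 .$$

We therefore let each action choose where on the path from $0$ to $x$ it enters. Divide $(0,1]$ into the cells $I_k=(\frac{k-1}m,\frac km]$, $k\in[m]$.

**Definition 3.** A *bid profile* is a vector $z=(z_{v,k})\in\prod_i\Delta_{m\kappa_i}$. Its *path* and its *payoffs* are
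$$x^z_v(\theta)=\sum_{k=1}^m z_{v,k}\,m\,\big|I_k\cap[0,\theta]\big|,\qquad u_{v,k}(z)=k\int_{I_k}\partial_vH\big(x^z(\theta)\big)\,d\theta .$$

Thus $u_{v,k}$ is $k/m$ times the average marginal value of $v$ in cell $k$. For $b>0$, let $q_k(b)$ be the mass of $I_k$ under the probability density $1/(b\theta)$ on $[e^{-b},1]$. This randomized bid comes from the analysis of first-price auctions by Syrgkanis and Tardos [10].

**Theorem 2** (Proof in Appendix D). *Let $H$ be regular, let $z$ be a bid profile, and let $x=x^z(1)$. Then $\langle z,u(z)\rangle\le H(x)$. Moreover, for every feasible $O$ and every growth pair $(a,b)$ of $(H,O)$,*
$$\big\langle \mathbf 1_O\otimes q(b)-z,\;u(z)\big\rangle\ \ge\ \Phi(a,b)-\Big(1+\frac1m\Big)H(x). \tag{1}$$

On the left of (1), the unknown $b$ occurs only in the bid distribution. We can eliminate it by letting every action learn its best bid.

**The auction.** Fix $x\in\mathcal X$ and $L=\lceil nm^2\ln m\rceil$. Every action $v$ runs a fresh copy of the learner of Lemma 2. In iteration $l\in[L]$ this learner proposes $p_v^l$, and we set $z^l_{v,k}=x_vp^l_{v,k}$. The learner then receives estimates $(\hat u^l_{v,k})_k$ of $(u_{v,k}(z^l))_k$. The *score* of $v$ is
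$$s_v=\frac1L\max_k\sum_{l=1}^L\hat u^l_{v,k}. \tag{2}$$

**Theorem 3** (Proof in Appendix D). *Let $H$ be regular. Suppose that the estimates lie in $[0,B]$ and are unbiased given the earlier iterations. Then, for every feasible $O$ and every growth pair $(a,b)$ of $(H,O)$,*
$$\mathbb E\langle s,\mathbf 1_O-x\rangle\ \ge\ \Phi(a,b)-\Big(1+\frac2m\Big)H(x)-\frac{8B}m .$$

### 5.2 Multi-Agent Policy Learning via Auctions

> **Algorithm 1: Multi-Agent Auction Policy Learning (MA-APL)**
>
> **Input:** $\epsilon\in(0,1]$. Set $m=\lceil18/\epsilon\rceil$ and $L=\lceil nm^2\ln m\rceil$.
>
> Agent $i$ runs the learner of Lemma 1 on $\Delta_{\kappa_i}$ with $\Gamma=2M\sqrt{\kappa_i}$. In round $t$ it does the following.
>
> 1. Obtain $x_i(t)$ from the learner and play an action drawn from its block of $\pi(x(t))$. If none is drawn, play any action.
> 2. Start an auction at $x(t)$. For $l=1,\dots,L$:
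>    - Draw a pair $(r_i,\vartheta_i)$ with $\Pr(r_i=v,\ \vartheta_i\le\theta)=\pi_v(x^{z^l}(\theta))$ for $v\in\mathcal V_i$. With the remaining probability draw no pair. Broadcast the outcome, and let $R(\theta)=\{r_j:\vartheta_j\le\theta\}$.
>    - For each $k$, draw $\theta_k$ uniformly from $I_k$. For each $v\in\mathcal V_i$, set
>      $$\hat u^l_{v,k}=\frac km\,\lambda\exp\big(-\lambda x_v^{z^l}(\theta_k)\big)\,f_t\big(v\mid R(\theta_k)_{-i}\big).$$
>    - Update the bid learners of the actions in $\mathcal V_i$.
> 3. Give the scores $(s_v)_{v\in\mathcal V_i}$ from (2) to the learner of Lemma 1.

Every step uses only the agent's own variables, its own oracle and the broadcast pairs. With $\phi_t=\beta_t(1-\gamma_t)+\gamma_t^2$, define
$$\rho_t=\begin{cases}1-(1-1/K)^{K\alpha_t}&\text{if }f_t\text{ is }\alpha_t\text{-weakly DR-submodular},\\[4pt] \dfrac{\gamma_t^2}{\phi_t}\Big(1-(1-1/K)^{K\phi_t}\Big)&\text{if }f_t\text{ is }(\gamma_t,\beta_t)\text{-weakly submodular},\\[6pt] 0&\text{for any monotone }f_t.\end{cases}\tag{3}$$
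In each round we may take the largest value that applies.

**Theorem 4** (Main theorem; proof in Appendix E). *For every sequence of monotone objectives, MA-APL satisfies*
$$\mathbb E\,R_{(\rho_t-\epsilon)}(T)=O\Big(M\sqrt{\kappa\,T\,(n+P_T)}\Big).$$
*It is not given $\alpha_t$, $\gamma_t$, $\beta_t$, $P_T$, or the case of (3) that applies. Each round uses $O(nd(G)\epsilon^{-2}\log\frac2\epsilon)$ exchanges and $O(n\kappa\epsilon^{-3}\log\frac2\epsilon)$ queries. For $\epsilon=T^{-1/2}$, the same regret bound holds for $\mathbb E\,R_{(\rho_t)}(T)$.*

**Remark 1.** Since $(1-1/K)^K<1/e$, both ratios in (3) are strictly larger than the corresponding ratios in [1, Theorem 4]. For constant parameters, a sufficiently small constant $\epsilon$ already gives a strict improvement. For example, when $K=4$ and $\alpha=1/2$, the ratio rises from about $0.393$ to $7/16=0.4375$.

**Remark 2.** The proof allows $\rho_t\mathrm{OPT}_t$ to be replaced by the value of any growth pair at $\mathcal A_t^*$. Violations of submodularity that do not affect this one inequality cost nothing.

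The first coefficient in (3) cannot be increased, even for a centralized offline algorithm that knows $\alpha$.

**Theorem 5** (Proof in Appendix F). *Fix $K\ge3$, $\alpha\in[2/K,1)$ and $\epsilon>0$. There is $c>0$ such that the following holds for all large $n$. For every randomized algorithm making at most $e^{cn}$ value queries, there is a monotone $\alpha$-weakly DR-submodular instance, with $n$ agents of $K$ actions each, on which its expected ratio is at most $1-(1-1/K)^{K\alpha}+\epsilon$.*

**Remark 3.** An online algorithm can be run on a constant sequence, returning the set played in a random round. Hence no algorithm with polynomially many queries has regret $\mathrm{poly}(n)\,M\,T^{1-\Omega(1)}$ at a larger constant ratio.

## 6 Conclusion

A first-price auction among the actions supplies a surrogate gradient that needs no submodularity parameter. Learning the bids within each round gives a separate ratio for every objective, however those ratios vary. Learning them across rounds, as in Appendix B, gives a parameter-free method with one exchange per round.

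## Appendix A. Literature Review

### A.1 Non-Submodular Maximization

Das and Kempe [7] introduced the ratio $\gamma$, and Harshaw et al. [8] proved that $1-e^{-\gamma}$ is optimal under a cardinality constraint. For matroids, the offline ratios $\gamma^2(1-e^{-\phi})/\phi$ and $1-e^{-\alpha}$ are due to Thiery and Ward [6] and to Lu et al. [19]. Thiery and Ward also obtain $\gamma/(\gamma+\beta)$ offline. They handle unknown parameters in their local search by trying a list of guesses. That approach does not extend directly to a different unknown parameter in every round.

Fu et al. [5] obtain, up to an arbitrarily small loss, the ratios $1-e^{-\alpha}$ and
$$R_{\gamma,\beta}=1-\Big(\frac{\zeta}{2-\zeta}\Big)^{\frac{\gamma\zeta}{2(1-\zeta)}},\qquad \zeta=\max\{\gamma,2-\beta\}, \tag{4}$$
where the case $\zeta=1$ is a limit. Their online theorem covers general matroids. It concerns a centralized learner, a fixed comparator and parameters common to all rounds.

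### A.2 Surrogate Functions and Online Coordination

Non-oblivious surrogates [14, 15] underlie the coordination algorithms of [1, 2]. An inequality of the form in Theorem 3 is an upper linearization in the sense of [16]. The improvement from $1/e$ to $(1-1/K)^K$ is known offline for submodular functions [9], and Definition 1 transfers that idea to the policy-based extension. The proof of Theorem 1 refines calculations of [1, 6]. The proof of Theorem 5 follows the symmetry-gap method [18].

### A.3 Auctions and Learning in Games

Paying agents their marginal contributions goes back to Vetta [20]. Random priority classes appear in the tabular greedy algorithm [13]. In our auction the actions choose their own priority and pay for it. The deviation $q(b)$ is taken from [10], and the passage from a deviation inequality to a guarantee for learning dynamics follows [11, 12]. To our knowledge, using auction payoffs as a surrogate gradient for all submodularity parameters at once is new.

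## Appendix B. Two Further Parameter-free Algorithms

### B.1 One Exchange per Round

If the parameters change slowly, actions and bids can be learned together. We handle the communication delay by interleaving learners, as in [21].

> **Algorithm 2: Multi-Agent Bid Policy Learning (MA-BPL)**
>
> **Input:** $m\ge2$. Divide time into blocks of $d(G)$ rounds.
>
> Agent $i$ runs two learners of Lemma 1 on $\Delta_{m\kappa_i}$, one for odd blocks and one for even blocks. Both start at $0$ and use $\Gamma=2d(G)mM\sqrt{\kappa_i}$. Let $z$ be the profile of the current block. In round $t$, agent $i$ does the following.
>
> 1. Play from $\pi(x^z(1))$ as in Algorithm 1.
> 2. Draw $\theta$ uniformly from $(0,1]$, set $k=\lceil m\theta\rceil$, and locally sample $R\sim\pi(x^z(\theta))$.
> 3. For $v\in\mathcal V_i$, set $\hat u_{v,k}(t)=k\lambda e^{-\lambda x^z_v(\theta)}f_t(v\mid R_{-i})$. Set its other estimates to $0$.
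> 4. Use one exchange to forward the profile of the next block.
>
> At the end of a block, its learner receives the sum of the block's estimates.

A profile is computed one full block before it is used, so every agent knows it in time.

**Theorem 6** (Proof in Appendix E). *Suppose that $d(G)\le T$ and that each $f_t$ satisfies one of the first two cases of (3). Put $b_t=\lambda\alpha_t$ or $b_t=\lambda\phi_t$ accordingly, and let $W_T=\sum_{t\ge2}|b_t-b_{t-1}|$. MA-BPL uses $T$ exchanges and $\kappa T$ queries, and*
$$\mathbb E\,R_{(\frac m{m+1}\rho_t)}(T)=O\Big(mM\sqrt{\kappa\,d(G)\,T\,(n+P_T+nmW_T)}\Big).$$
*For $m\ge4K$, every weakly DR-submodular round has $\frac m{m+1}\rho_t>1-e^{-\alpha_t}$.*

Under the assumptions of [1], the parameters are constant and $W_T=0$.

### B.2 The Ratio of Fu et al., Round by Round

Theorem 3 applies to any regular extension. A different choice of extension gives the ratio (4).

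**Theorem 7** (Proof in Appendix G). *There is a parameter-free MA-OC algorithm, with $\mathrm{poly}(\kappa,T)$ queries and exchanges, that satisfies*
$$\mathbb E\,R_{(R_{\gamma_t,\beta_t})}(T)=O\Big(M\sqrt{\kappa T(n+P_T)}\Big)$$
*whenever each $f_t$ is $(\gamma_t,\beta_t)$-weakly submodular.*

## Appendix C. Proof of Theorem 1

**1)** Conditioning on the other agents gives
$$F(y)=\mathbb Ef(R_{-i})+\sum_{v\in\mathcal V_i}y_v\,\mathbb Ef(v\mid R_{-i}).$$
The chain rule gives the formula for $\partial_vH$. This derivative is continuous and nonnegative, and $H(0)=f(\emptyset)=0$. Hence $H$ is regular.

Let $o_i$ denote the action of agent $i$ in $O$, when there is one. For $R\sim\pi(x)$, the event $o_i\notin R$ has probability $e^{-\lambda x_{o_i}}$ and is independent of $R_{-i}$. Therefore
$$\sum_{v\in O}\partial_vH(x)=\lambda\,\mathbb E\sum_{o_i\in O\setminus R}f(o_i\mid R_{-i}). \tag{5}$$

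**2)** Add the elements of $O\setminus R$ to $R$ one at a time. Each $o_i$ is added to a superset of $R_{-i}$. Thus the sum inside (5) is at least
$$\alpha\big(f(R\cup O)-f(R)\big)\ge\alpha\big(f(O)-f(R)\big).$$
Taking expectations proves the claim.

**3)** Suppose that $R$ contains an action $r_i\ne o_i$ of agent $i$. Apply the $\gamma$-inequality to $R_{-i}\subseteq R\cup\{o_i\}$ and rearrange:
$$f(o_i\mid R_{-i})\ge\gamma f(o_i\mid R)-(1-\gamma)f(r_i\mid R_{-i}).$$
If $R$ contains no action of agent $i$, the same bound holds without its last term. Summing over $O\setminus R$ and using nonnegativity of marginals, the sum inside (5) is at least
$$\gamma\sum_{v\in O\setminus R}f(v\mid R)-(1-\gamma)\sum_{r\in R}f(r\mid R\setminus\{r\})\ \ge\ \gamma^2\big(f(O)-f(R)\big)-(1-\gamma)\beta f(R).$$
The right side equals $\gamma^2f(O)-\phi f(R)$. Taking expectations finishes the proof. ∎

## Appendix D. Proofs of Lemma 2, Theorem 2 and Theorem 3

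### D.1 Proof of Lemma 2

We use multiplicative weights with the standard doubling trick. Put $\delta=1/m$. Maintain weights, initially all $1$, and a scale $\hat B$, initially $0$. Play the normalized weights and process each vector $g$ as follows.

- If $\|g\|_\infty>\hat B$, discard $g$, set $\hat B=2\|g\|_\infty$, and reset the weights.
- Otherwise multiply weight $k$ by $(1+\delta)^{g_k/\hat B}$, making no change if $\hat B=0$.

The positive scales at least double and never exceed $2B$. Their sum is therefore at most $4B$, and the discarded vectors contribute at most $2B$ to any coordinate.

Consider a period with a fixed scale $\hat B>0$. Let $U$ be the learner's gain in this period, and let $U^*$ be the gain of the best coordinate. Since $(1+\delta)^y\le1+\delta y$ on $[0,1]$, the final total weight lies between $(1+\delta)^{U^*/\hat B}$ and $me^{\delta U/\hat B}$. Using $\ln(1+\delta)\ge\delta/(1+\delta)$, we get
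$$U^*\le(1+\delta)\big(U+\hat Bm\ln m\big).$$
After summing over the periods, the additive term is at most $6Bm\ln m+2B\le8Bm\ln m$. ∎

### D.2 Proof of Theorem 2

Put $h_k=H(x^z(k/m))$, so that $0=h_0\le\dots\le h_m=H(x)$. On $I_k$ the path has velocity $(mz_{v,k})_v$. The chain rule and summation by parts give
$$\langle z,u(z)\rangle=\sum_{k=1}^m\frac km(h_k-h_{k-1})=\Big(1+\frac1m\Big)H(x)-\frac1m\sum_{k=1}^mh_k. \tag{6}$$
The middle expression is at most $H(x)$, which is the first claim.

Let $U_k=\sum_{v\in O}u_{v,k}(z)\ge0$. Since $H(x^z(\theta))\le h_k$ on $I_k$, the growth inequality gives $U_k\ge\frac km(a-bh_k)$.

Let $\ell_k=|I_k\cap[e^{-b},1]|$. Then $\ell_k\le1/m$ and $\sum_k\ell_k=1-e^{-b}$. Since $\theta\le k/m$ on $I_k$, we also have $q_k(b)\ge m\ell_k/(bk)$. Consequently,
$$\sum_kq_k(b)U_k\ \ge\ \sum_k\frac{m\ell_k}{bk}U_k\ \ge\ \sum_k\ell_k\Big(\frac ab-h_k\Big)\ \ge\ \Phi(a,b)-\frac1m\sum_{k=1}^mh_k .$$
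Subtracting (6) proves (1). ∎

### D.3 Proof of Theorem 3

The maximum in (2) is at least the average with weights $q(b)$. By unbiasedness,
$$\mathbb E\langle s,\mathbf 1_O\rangle\ge\frac1L\sum_l\mathbb E\big\langle\mathbf 1_O\otimes q(b),u(z^l)\big\rangle. \tag{7}$$
Next, apply Lemma 2 to action $v$, multiply by $x_v/L$, and sum over $v$. Since $\|x\|_1\le n$ and $z^l$ is determined by the earlier iterations,
$$\mathbb E\langle s,x\rangle\le\Big(1+\frac1m\Big)\frac1L\sum_l\mathbb E\langle z^l,u(z^l)\rangle+\frac{8Bnm\ln m}L .$$
Every profile $z^l$ has endpoint $x^{z^l}(1)=x$. The first claim of Theorem 2 and the choice of $L$ therefore give
$$\mathbb E\langle s,x\rangle\le\frac1L\sum_l\mathbb E\langle z^l,u(z^l)\rangle+\frac{H(x)}m+\frac{8B}m. \tag{8}$$
Subtract (8) from (7) and apply (1) to each $z^l$. ∎

## Appendix E. Convergence Analysis of MA-APL and MA-BPL

Let $H_t$ be the extension of $f_t$ from Definition 1. Since $e^{-\lambda}=(1-1/K)^K$, Theorem 1 provides a growth pair of $(H_t,\mathcal A_t^*)$ with value $\rho_t\mathrm{OPT}_t$. In the last case of (3), we use the pair $(0,1)$.

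### E.1 Proof of Theorem 4

Condition on the rounds before $t$. In iteration $l$ of the auction, the set $R(\theta)$ has conditional law $\pi(x^{z^l}(\theta))$ for every fixed $\theta$. By part 1 of Theorem 1, the estimates are unbiased.

For $v\in\mathcal V_i$, the set $R(\theta)_{-i}\cup\{v\}$ is feasible. Every queried marginal is therefore at most $\mathrm{OPT}_t$. Since $\lambda<2$, all estimates and scores lie in $[0,2\min\{M,\mathrm{OPT}_t\}]$.

Apply Theorem 3 with $B=2\,\mathrm{OPT}_t$. Using $H_t\le\mathrm{OPT}_t$ and $18/m\le\epsilon$, we obtain
$$\mathbb E\langle s(t),\mathbf 1_{\mathcal A_t^*}-x(t)\rangle\ge(\rho_t-\epsilon)\mathrm{OPT}_t-H_t(x(t)).$$
By monotonicity, the conditional expectation of $f_t(S_t)$ is at least $H_t(x(t))$. Removing the conditioning and summing over $t$ gives
$$\mathbb E\,R_{(\rho_t-\epsilon)}(T)\le\mathbb E\sum_i\sum_t\big\langle s_i(t),\mathbf 1_{\mathcal A_t^*\cap\mathcal V_i}-x_i(t)\big\rangle. \tag{9}$$

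Let $P^{(i)}$ be the Euclidean path length of the comparator of agent $i$. Then $\sum_iP^{(i)}\le P_T$. By Lemma 1 and the Cauchy–Schwarz inequality, the right side of (9) is
$$O\Big(M\sum_i\sqrt{\kappa_iT(1+P^{(i)})}\Big)=O\Big(M\sqrt{\kappa T(n+P_T)}\Big).$$

Each round uses $Ld(G)$ exchanges and $Lm\kappa$ queries. Finally, for $\epsilon=T^{-1/2}$ we have $\epsilon\sum_t\mathrm{OPT}_t\le nM\sqrt T\le M\sqrt{\kappa nT}$. This proves the last claim. ∎

### E.2 Proof of Theorem 6

Write $d=d(G)$, and let $z(t)$ be the profile used in round $t$. Each cell is selected with probability $1/m$, so $\hat u(t)$ is conditionally unbiased for the payoffs of $z(t)$ under $H_t$. The block of agent $i$ has Euclidean norm at most $\Gamma_i=2mM\sqrt{\kappa_i}$.

Put $w(t)=\mathbf 1_{\mathcal A_t^*}\otimes q(b_t)$. Theorem 2 gives
$$\sum_t\rho_t\mathrm{OPT}_t-\Big(1+\frac1m\Big)\mathbb E\sum_tf_t(S_t)\le\mathbb E\sum_i\sum_t\langle\hat u_i(t),w_i(t)-z_i(t)\rangle. \tag{10}$$

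**The comparator's path length.** We claim that $\|q(b)-q(b')\|_1\le2m|b-b'|$. Let $b<b'$. If $b'\le1/m$, both distributions are concentrated on the last cell. Otherwise, the underlying densities have $L^1$ distance $2(1-b/b')\le2m(b'-b)$, and grouping into cells cannot increase this distance. Hence the Euclidean path lengths $P^{(i)}$ of the sequences $w_i(t)$ satisfy
$$\sum_iP^{(i)}\le P_T+2nmW_T .$$

**The regret of one agent.** Replace $w_i(t)$ by its value in the first round of the current block. This changes the term of agent $i$ in (10) by at most
$$\Gamma_i\min\{dP^{(i)},2T\}\le\Gamma_i\sqrt{2dTP^{(i)}}.$$
Each of the two learners has at most $2T/d$ steps, rewards of norm at most $d\Gamma_i$, and a comparator of path length at most $P^{(i)}$. By Lemma 1, the whole term of agent $i$ is $O\big(\Gamma_i\sqrt{dT(1+P^{(i)})}\big)$. Sum over $i$ using Cauchy–Schwarz, and divide (10) by $1+1/m$. This gives the regret bound.

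**The choice $m\ge4K$.** The function $y\mapsto1-(1-y)^\lambda$ is concave and vanishes at $0$. Hence $(1-e^{-\lambda\alpha})/(1-e^{-\alpha})$ is nonincreasing in $\alpha$. Its value at $\alpha=1$ is
$$1+\frac{1-e^{-(\lambda-1)}}{e-1}\ \ge\ 1+\frac{1-e^{-1/(2K)}}{e-1}\ \ge\ 1+\frac7{16(e-1)K}\ >\ 1+\frac1{4K}.$$
The second inequality uses $1-e^{-y}\ge7y/8$ on $[0,1/4]$. ∎

## Appendix F. Proofs of Proposition 1 and Theorem 5

### F.1 Proof of Proposition 1

Agent $i$ has two actions, $a_i$ and $o_i$. Let $A=\{a_1,\dots,a_n\}$ and $O=\{o_1,\dots,o_n\}$. For a set $S$, put $p=|S\cap A|/n$ and $j=|S\cap O|$. Fix $0<\mu<1/e$ and define
$$f'(S)=1-e^{-1}-\Big(1-\frac jn\Big)(e^{-p}-e^{-1}),\qquad f''(S)=\begin{cases}0,&j=0,\\ \frac\mu n\big(1+\frac{j-1}\alpha\big),&j\ge1.\end{cases}$$

The marginals of $f'$ are $(1-j/n)e^{-p}(1-e^{-1/n})$ for elements of $A$, and $(e^{-p}-e^{-1})/n$ for elements of $O$. Both are nonnegative and nonincreasing in $S$, so $f'$ is monotone and submodular. The function $f''$ is monotone and $\alpha$-weakly DR-submodular. The set $O$ maximizes both.

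For $S\subseteq A\setminus\{a_i\}$,
$$(f'+f'')(a_i\mid S)-(f'+f'')(o_i\mid S)\ge\frac{e^{-1}-\mu}n-\frac1{2n^2},$$
which is positive for large $n$. So at every point $\theta\mathbf 1_A$, the partial derivative for $a_i$ exceeds the nonnegative partial derivative for $o_i$. Hence $\mathbf 1_A$ is stationary for every weight $w$.

Its value is $1-1/e<0.633$. On the other hand, let $n\to\infty$, then $\alpha\to0$ and $\mu\to1/e$. The benchmark tends to $(1-1/e)^2+1/e>0.767$. ∎

### F.2 Proof of Theorem 5

**The construction.** Choose $\alpha'\in(\alpha,1)$ and a small $\delta>0$, and put $p=K\alpha'>2$. For $(u,w)\in[0,1]^2$, let $\bar u=((K-1)u+w)/K$ and
$$Q(u,w)=\begin{cases}\bar u^p,&w\ge u,\\ \min\{\bar u^p,\ (1+\delta)wu^{p-1}\},&w<u.\end{cases}$$
Choose one *special* action for each agent, independently and uniformly. For a set $S$, let $w_S$ be the fraction of special actions outside $S$, and let $u_S$ be the fraction of the other actions outside $S$. Define
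$$f(S)=\min\{1-Q(u_S,w_S),\ 1-\delta\}.$$
Then $f(\emptyset)=0$, and the set of special actions has the optimal value $1-\delta$.

**The DR ratio.** Call a point *plain* if $Q=\bar u^p$, and *exposed* otherwise. Exposed points have $w<u$, and points with $w=0<u$ are exposed.

For $0<w<u$, the AM–GM inequality gives $\bar u^p\ge u^p(w/u)^{\alpha'}$. It follows that every plain point has $w\ge\eta u$, where $\eta=(1+\delta)^{-1/(1-\alpha')}$. Therefore
$$\eta u\le\bar u\le w/\eta\qquad\text{at every plain point.} \tag{11}$$

The function $Q$ is continuous. The equation $((K-1+y)/K)^p=(1+\delta)y$ has at most two roots by strict convexity. So $Q$ is piecewise continuously differentiable on every horizontal and vertical line. Put $D_w=\partial_wQ$ and $D_u=\partial_uQ/(K-1)$. Away from the break points,
$$\text{plain: }\ D_w=D_u=\alpha'\bar u^{p-1};\qquad\text{exposed: }\ D_w=(1+\delta)u^{p-1},\quad D_u=(1+\delta)\chi\,wu^{p-2},$$
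where $\chi=(p-1)/(K-1)\le1$. Also $\chi\ge\alpha'^2$, because
$$(K-1)(\chi-\alpha'^2)=(1-\alpha')(p-\alpha'-1)\ge0 .$$

Let $(u',w')\le(u,w)$, and let $D$ be either derivative. There are three cases.

- The two points have the same type. Then $D(u,w)\ge D(u',w')$, since each formula is nondecreasing.
- Only $(u,w)$ is plain. Then (11) gives $D(u,w)\ge\alpha'(\eta u)^{p-1}$, while $D(u',w')\le(1+\delta)u^{p-1}$.
- Only $(u',w')$ is plain. Then $D(u,w)\ge\alpha'^2w^{p-1}$, while (11) gives $D(u',w')\le\alpha'(w/\eta)^{p-1}$.

In every case $D(u,w)\ge\frac{\alpha'\eta^{p-1}}{1+\delta}D(u',w')$, and this factor is at least $\alpha$ when $\delta$ is small.

The marginals of one action at two nested sets are integrals of the same derivative over two translated segments. Hence $S\mapsto1-Q(u_S,w_S)$ is monotone and $\alpha$-weakly DR-submodular. Truncation replaces each marginal by its minimum with the remaining distance to $1-\delta$. That distance is nonincreasing in $S$, so $f$ keeps both properties.

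**Indistinguishability.** The quantity $\bar u_S=1-|S|/(nK)$ does not depend on the special actions. Neither does
$$g(S)=\min\{1-\bar u_S^{\,p},\ 1-\delta\}.$$
Choose $\xi\in(0,\delta^{1/p})$ so small that $(1+\delta)(y-\xi)^p\ge y^p$ for all $y\ge\delta^{1/p}$.

We claim that $|w_S-\bar u_S|\le\xi$ implies $f(S)=g(S)$. If $\bar u_S^{\,p}\le\delta$, both values equal $1-\delta$, because $Q\le\bar u^p$. Otherwise, both $u_S$ and $w_S$ are at least $\bar u_S-\xi$, so the point is plain by the choice of $\xi$.

For fixed $S$, the variable $w_S$ is an average of $n$ independent indicators and has mean $\bar u_S$. Hoeffding's inequality gives $\Pr(f(S)\ne g(S))\le2e^{-2n\xi^2}$.

Take $c=\xi^2$. Fix the algorithm's randomness and run it on $g$. By a union bound, with probability $1-o(1)$ the functions $f$ and $g$ agree on all its queries and on its output. On this event, the run on $f$ is identical and returns a feasible set of value at most $1-(1-1/K)^p$. The expected ratio is therefore at most
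$$\frac{1-(1-1/K)^{K\alpha'}}{1-\delta}+o(1).$$
The same bound holds for some fixed choice of special actions. Taking $\alpha'$ close to $\alpha$, and then $\delta$ small, finishes the proof. ∎

## Appendix G. Proof of Theorem 7

For $\sigma\in[0,1]$, let $H^\sigma(x)=\mathbb Ef(R)$, where $R$ contains each action $v$ independently with probability $1-e^{-\sigma x_v}$. This extension is regular, and $\partial_vH^\sigma(x)=\sigma\,\mathbb Ef(v\mid R)$. For $\sigma>0$, the $\gamma$-inequality shows that $(\sigma\gamma f(O),\sigma\gamma)$ is a growth pair.

The set $R$ need not be feasible, so we compare $H^\sigma$ with $F$. With $\zeta$ as in (4), put $r=(2-\zeta)/\zeta$ and $\sigma^*=\ln r/(r-1)\le1$, where $\sigma^*=1$ if $r=1$. Then $1-e^{-\gamma\sigma^*}=R_{\gamma,\beta}$.

**Lemma 3.** *If $\sigma\le\sigma^*$, then $H^\sigma(x)\le F(x)$ for all $x\in\mathcal X$.*

*Proof.* Take distinct $u,v\notin S$. Put $J=f(S\cup\{u,v\})-f(S)$ and $\Sigma=f(u\mid S)+f(v\mid S)$. The defining inequalities give $\gamma J\le\Sigma$ and $2J-\Sigma\le\beta J$. Hence $\zeta J\le\Sigma$, and
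$$f(u\mid S\cup\{v\})+f(v\mid S\cup\{u\})=2J-\Sigma\le r\Sigma. \tag{12}$$
The inequality between the outer terms also holds if $u=v$, or if one of the two lies in $S$ or is the empty choice.

Fix an agent $i$ and any set $S$ of actions of the other agents. Let $X_1,X_2,\dots$ be independent draws from $x_i$, and put $g_k=\mathbb Ef(X_{k+1}\mid S\cup\{X_1,\dots,X_k\})$. By (12) and exchangeability, $g_{k+1}\le rg_k$.

The set $R\cap\mathcal V_i$ has the law of $\{X_1,\dots,X_N\}$ with $N\sim\mathrm{Poisson}(\sigma)$. Its expected contribution to $S$ is therefore at most
$$g_0\,\mathbb E\frac{r^N-1}{r-1}=g_0\,\frac{e^{\sigma(r-1)}-1}{r-1}\le g_0 .$$
For $r=1$ the bound is $\sigma g_0\le g_0$. Replacing $R\cap\mathcal V_i$ by a single draw thus cannot decrease the expected value. Doing so for every agent turns $H^\sigma(x)$ into $F(x)$. ∎

**The algorithm.** Take $m=\lceil\sqrt T\rceil+1$ and make three changes to Algorithm 1.

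1. The agents play from $x(t)$ itself.
2. Before the auction, they estimate $F_t(x(t))$ and $H_t^\sigma(x(t))$ for each $\sigma\in\{0,\frac1m,\dots,1\}$ by sampling. A broadcast set is evaluated by writing its value as a telescoping sum of local marginals and broadcasting these. They select the largest grid point $\sigma$ with $\hat H^\sigma\le\hat F+2M/m$. The point $\sigma=0$ always qualifies.
3. They run the auction on $H_t^\sigma$. In iteration $l$, each action $v$ receives an independent standard exponential variable $E_v$. The agents broadcast the entry times into $R(\theta)=\{v:E_v\le\sigma x_v^{z^l}(\theta)\}$. They use the unbiased estimates $\hat u^l_{v,k}=\frac km\sigma f_t(v\mid R(\theta_k))\in[0,M]$.

**The analysis.** Condition on the rounds before $t$. All set values lie in $[0,\kappa M]$. By Hoeffding's inequality, $O(\kappa^2m^2\log(\kappa m))$ samples per quantity make all the estimates in step 2 accurate to $M/m$, except with probability $1/(\kappa m)$.

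Given the selected $\sigma$, Theorem 3 yields
$$\mathbb E\langle s(t),\mathbf 1_{\mathcal A_t^*}-x(t)\rangle\ge(1-e^{-\gamma_t\sigma})\mathrm{OPT}_t-\Big(1+\frac2m\Big)H_t^\sigma(x(t))-\frac{8M}m. \tag{13}$$
For $\sigma=0$ the scores vanish and (13) is immediate.

When the estimates are accurate, Lemma 3 shows that every grid point up to $\sigma_t^*$ qualifies. Hence $\sigma\ge\sigma_t^*-1/m$. The selection rule also gives $H_t^\sigma(x(t))\le F_t(x(t))+4M/m$. Since $F_t\le\mathrm{OPT}_t\le nM$, the right side of (13) is then at least
$$R_{\gamma_t,\beta_t}\mathrm{OPT}_t-F_t(x(t))-O(nM/m).$$
When the estimates are inaccurate, the same bound holds with error $O(\kappa M)$, which contributes $O(M/m)$ in expectation.

The errors sum to $O(nM\sqrt T)$ over all rounds. The conditional expectation of $f_t(S_t)$ is at least $F_t(x(t))$, and the linear regret is bounded as in (9). This proves the theorem. ∎

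## Appendix H. Limitations

MA-APL communicates several times within a round. MA-BPL avoids this, but its regret depends on $W_T$. We do not know whether that dependence is necessary with one exchange per round.

Theorem 5 does not cover $\alpha<2/K$, and we make no optimality claim for the $(\gamma,\beta)$ ratios. We do not address the curvature guarantee $1-c/e$ of [1] for exactly submodular objectives, which is already parameter-free. The results are theoretical, and we report no experiments.
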